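\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cA}{\mathcal A}\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}\newcommand{\cG}{\mathcal G}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}\newcommand{\E}{\mathbb E}
\newcommand{\BEC}{\mathrm{BEC}}\newcommand{\eps}{\epsilon}

\title{Plain Polar Secrecy Codes with\\ Scaling Exponent Arbitrarily Close to Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A plain polar secrecy code feeds message bits, random bits and zeros into Ar{\i}kan's transform, with no other processing. For degraded binary-input symmetric wiretap channels, Mahdavifar and Abbasi bounded its gap to secrecy capacity and its normalized leakage by $O(n^{-1/\mu})$, where one may take $\mu=4.63$. In this paper, we obtain both bounds for every $\mu>2$, over the same channels and with the same encoder. The error probability is at most $2^{-n^\beta}$ for some $\beta>0$. Decoding is by successive cancellation in a modified, channel-dependent order, with complexity $O(n\log n)$. No $\mu<2$ is possible when the secrecy capacity lies strictly between $0$ and $1$. The same gap is also achieved with strong secrecy, in that case with a quasi-polynomial decoder. The constants depend on $\mu$ and are very large.
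\end{abstract}

\section{Introduction}

In Wyner's wiretap model \cite{Wyner}, each symbol sent by Alice reaches Bob through a channel $W^*$ and Eve through a channel $W$. Bob must recover a $k$-bit message $\bU$, while Eve's observation $\bZ$ should reveal little about it. Weak secrecy asks that the normalized leakage $I(\bU;\bZ)/k$ vanish, and strong secrecy asks the same of $I(\bU;\bZ)$. We consider binary-input memoryless symmetric (BMS) channels with $W$ degraded with respect to $W^*$. The secrecy capacity is then $C_s=C(W^*)-C(W)$.

Mahdavifar and Vardy \cite{MV} achieved $C_s$ with weak secrecy using only Ar{\i}kan's transform \cite{Arikan}. Mahdavifar and Abbasi \cite{MA} studied this \emph{plain} scheme at block length $n$ and fixed error probability. Their main theorem bounds the gap to $C_s$ and the normalized leakage by $O(n^{-1/\mu})$, where $\mu$ is any upper bound on the scaling exponents of polar codes over the two channels. One may take $\mu=4.714$ \cite{MHU} or $\mu=4.63$ \cite{WLVG}. Sharper estimates of this kind cannot go below $3.579$ \cite{HAU}, whereas random codes have exponent $2$.

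Known ways of approaching $2$ efficiently change the encoder. Large kernels do so on the binary erasure channel (BEC) \cite{FHMV} and on general channels \cite{GRY,WD}, and their use for secrecy is suggested in \cite[Remark 1]{MA}. Hashing \cite{BTV}, chaining \cite{SV} and concatenation \cite{RRS} provide strong secrecy. Within the plain family, Luzzi and Bioglio \cite{LB} found numerically that Reed--Muller (RM) codes give better secrecy rates on erasure channels. Hassani, Kudekar, Mondelli and Urbanke \cite{HKMU} recently proved that RM codes have scaling exponent arbitrarily close to $2$ on the BEC under optimal decoding.

In this paper, we show that the theorem of \cite{MA} holds with every $\mu>2$, for all degraded BMS pairs, once the index sets and the order of successive cancellation (SC) are chosen differently (Theorem~\ref{thm:main}). The encoder is unchanged and decoding still takes $O(n\log n)$ operations. To our knowledge, this is new even when there is no eavesdropper. We also obtain strong secrecy with the same gap, at the price of quasi-polynomial decoding (Theorem~\ref{thm:strong}).

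The proof reduces every BMS channel to the BEC result of \cite{HKMU}. We repeatedly replace the channel by a less capable one of equal capacity. The key step arranges the erasures of the new channel so that Ar{\i}kan's transform computes a uniformly random linear hash of the noisy bits (Lemma~\ref{lem:hash}). These replacements occur only in the analysis.

Several ideas are borrowed. Reordering the rows of Ar{\i}kan's matrix appears in \cite{BFSTV,AY}. Independent and identical erasures on a pair of bits are compared in \cite{HKMU}. Iterating channel-dependent kernels, with Ar{\i}kan's step at nearly polarized channels, is the method of \cite{GRY}.

Section~\ref{sec:pre} gives definitions and the results we cite. Section~\ref{sec:rows} bounds the number of unpolarized rows in a suitable order. Section~\ref{sec:scaling} derives the scaling of the secrecy codes.

\section{Preliminaries}\label{sec:pre}

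\subsection{Notation Convention}

Logarithms are binary, block lengths are powers of two, and $[n]=\{1,\dots,n\}$. For $n=2^m$, let $G_n=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes m}$. This matrix is its own inverse, and its first column and last row are all ones. We write $\BEC_c$ for the erasure channel of \emph{capacity} $c$.

Output alphabets are finite. A BMS channel is equivalent to a binary symmetric channel (BSC) with crossover probability $(1-\theta)/2$, where the \emph{bias} $\theta\in[0,1]$ is random and known to the receiver. Its capacity is $C=\E\,\psi(\theta)$, where
\[
\psi(\theta)=1-h_2\Big(\frac{1-\theta}2\Big)=\sum_{j\ge1}a_j\theta^{2j}.
\]
Here $a_j=1/(2j(2j-1)\ln2)$, so $\sum_ja_j=1$ and $a_1>2/3$. Put $Z=\E\sqrt{1-\theta^2}$ and $T=\E\,\theta$. Then
\begin{equation}\label{eq:CZT}
C\le T\le\sqrt{2C},\qquad 1-C\le Z\le\sqrt{1-C}.
\end{equation}
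In particular, $h_2(p)\le2\sqrt p$. Ar{\i}kan's transforms satisfy
\begin{equation}\label{eq:pm}
\begin{aligned}
Z(W^+)&=Z(W)^2,& Z(W^-)&\le2Z(W),\\
T(W^-)&=T(W)^2,& T(W^+)&\le2T(W).
\end{aligned}
\end{equation}

\subsection{Polar Codes}

Let $\bV$ be uniform on $\{0,1\}^n$, and let $\bY$ be the output when $\bV G_n$ is sent over $W$. Given a total order $\prec$ on $[n]$, the bit-channel $W_i$ has input $V_i$ and output $(\bY,(V_j)_{j\prec i})$. The usual arguments \cite{Arikan,MV} apply to every order. The $W_i$ are BMS channels whose capacities sum to $nC(W)$, and they inherit degradation. If the bits outside $\cS$ are frozen, SC decoding in this order fails with probability at most $\sum_{i\in\cS}Z(W_i)$, whichever codeword is sent.

Index the rows of $G_{KN}=G_K\otimes G_N$ by pairs $(i,j)$. An order on $[K]$, together with an order on $[N]$ for each $i$, defines a lexicographic order on the pairs. Its bit-channels are $(W_i)_j$. An order has \emph{width} at most $L$ if it is built recursively in this way with $K\le L$ at every step. A step costs the SC decoder $N2^{O(K)}$ arithmetic operations and $K$ recursive calls, so the total cost is $2^{O(L)}n\log n$.

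We measure a set $\cS\subseteq[n]$ by
\[
E(\cS,W)=H(\bV_\cS\mid\bY,\bV_{\cS^c}),\quad D(\cS,W)=I(\bV_{\cS^c};\bY).
\]
Degrading $W$ can only increase $E$ and decrease $D$. The chain rule gives
\begin{equation}\label{eq:DE}
D(\cS,W)-E(\cS,W)=nC(W)-|\cS|.
\end{equation}
We identify an RM code with the set of rows that spans it. The following known results are used.

\begin{enumerate}[(F1)]
\item For every $\eps>0$ and all large $N$, every RM code $\cS$ of length $N$ and rate $R$ has $E(\cS,\BEC_R)\le N^{1/2+\eps}$. Indeed, by \cite[Lemma 2.2]{HKMU}, $E/N$ is at most the standard deviation of the extrinsic threshold, which is bounded in \cite[Theorem 3.1(i)]{HKMU}.
\item On a fixed BSC, RM codes whose rates tend to a positive limit below capacity have maximum-likelihood block error probability at most $\exp(-N^{1/2-o(1)})$. The error probability vanishes on a slightly noisier BSC by \cite{AS}. The threshold theorem of \cite{TZ} then makes it exponentially small in the minimum distance.
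\item For every input distribution, a BMS channel conveys at least as much information as the BSC of the same capacity \cite{GNSW}.
\item The BEC of capacity $\E\,\theta^2$ is less noisy than $W$, and this relation extends to independent uses \cite{GNSW,PW}. Hence $D(\cS,W)\le D(\cS,\BEC_{\E\theta^2})$.
\end{enumerate}

\subsection{Polar Secrecy Codes}

We use the codes of \cite[Definition 1]{MA}. Given disjoint $\cA,\cR\subseteq[n]$, Alice puts the message on $\cA$, independent uniform bits on $\cR$ and zeros elsewhere, and multiplies by $G_n$ to get $\bX$. The secrecy rate is $R_s=k/n$, where $k=|\cA|$.

The leakage bound of \cite{MV} holds for every order and every message distribution:
\begin{equation}\label{eq:leak}
I(\bU;\bZ)\le D(\cR,W)\le\sum_{i\notin\cR}C(W_i).
\end{equation}
To see this, write $I(\bU;\bZ)=I(\bX;\bZ)-I(\bX;\bZ\mid\bU)$. The first term is at most $nC(W)$, and by symmetry the second is $|\cR|-E(\cR,W)$. Now apply \eqref{eq:DE} and the chain rule.

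\section{Bounds on the Number of\\ Unpolarized Rows}\label{sec:rows}

The main result of this section is the following.

\begin{proposition}\label{prop:kernel}
For every $\eps>0$, every sufficiently large $\ell$ and every BMS channel $W$, there is an order on $[\ell]$ in which all but $\ell^{1/2+\eps}$ bit-channels satisfy
\[
\min\{C(W_i),1-C(W_i)\}\le\ell^{-5}.
\]
The threshold on $\ell$ depends only on $\eps$.
\end{proposition}

\subsection{Comparing Channels}

A \emph{block channel} on $K$ bits draws a state independently of the input, reveals it, and then acts as a product of BMS channels determined by the state. It is \emph{$\eta$-dominated} by $W$ if two conditions hold. For every input distribution, it conveys at most $\eta$ bits more than $K$ uses of $W$. For the uniform input, it conveys exactly $KC(W)$.

Its bit-channels are defined from $G_K$ and an order as before. When $\eta=0$, we say that $W$ \emph{splits into} these bit-channels.

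\begin{lemma}\label{lem:split}
Let $W_1,\dots,W_K$ be the bit-channels of a block channel that is $\eta$-dominated by $W$. Let $\cS=\bigcup_i\{i\}\times\cS_i$ with $\cS_i\subseteq[N]$. Then
\[
E(\cS,W)\le\sum_iE(\cS_i,W_i)+N\eta,
\]
and the same inequality holds for $D$.
\end{lemma}

\begin{proof}
Put $L_i=(V_{i,1},\dots,V_{i,N})G_N$. The codeword consists of the $N$ blocks $\bX_t=(L_{1,t},\dots,L_{K,t})G_K$. Replace $W$ by the block channel, one block at a time. Given $\bV_{\cS^c}$ and the outputs of the other blocks, $\bX_t$ has some distribution, to which domination applies. Each replacement therefore raises the equivocation by at most $\eta$.

Let $\bY'$ be the final output. By the chain rule, and after dropping some of the conditioning, the equivocation is at most
\[
\sum_iH\big(\bV_{i,\cS_i}\mid\bY',\bV_{i,\cS_i^c},(L_j)_{j\prec i}\big)=\sum_iE(\cS_i,W_i).
\]
Since $\sum_iC(W_i)=KC(W)$, the claim for $D$ follows from \eqref{eq:DE}.
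\end{proof}

\begin{lemma}\label{lem:states}
Let $W$ be noiseless with probability $\phi$, a fixed BSC with probability $\sigma$, and erasing with probability $e=1-\phi-\sigma$. Let $\bY$ and $\tilde\bY$ be the outputs of $W$ and of that BSC for an arbitrary input $\bX\in\{0,1\}^K$. For every $A\subseteq[K]$,
\[
I(\bX;\bY)\ge\phi H(\bX)+\sigma I(\bX;\tilde\bY)+e\phi\,I(\bX_A;\bX_{A^c}).
\]
\end{lemma}

\begin{proof}
Represent the three states of position $j$ by the nested sets of observations $\emptyset\subset\{\tilde Y_j\}\subset\{\tilde Y_j,X_j\}$. The observations are independent given $\bX$, so their information about $\bX$ is a submodular set function.

Suppose two groups of positions have states $a$ and $b$, and let $f(a,b)$ be the information, with all other states fixed. Submodularity gives
\[
f(a,b)+f(b,a)\ge f(a,a)+f(b,b).
\]
Thus, giving a common state to two groups with independent, identically distributed states cannot increase the average information. Merge the positions of $A$ in this way, then those of $A^c$, and finally the two resulting groups. In the last merger, the pair \{erasing, noiseless\} has weight $e\phi$ and slack $I(\bX_A;\bX_{A^c})$.
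\end{proof}

We need two consequences with $K=2$. First, let the BSC have bias $\theta$ and probability $\pi$. Using a common state, $W$ splits into two channels of the same form, with the same $\phi$ and with $(\pi,\theta)$ replaced by
\begin{equation}\label{eq:top}
(\pi,\theta^2)\quad\text{and}\quad\Big(\pi\frac{1+\theta^2}2,\ \frac{2\theta}{1+\theta^2}\Big).
\end{equation}
We call them the minus and plus children. Second, by mixing common and independent states,
\begin{equation}\label{eq:bec}
\BEC_c\ \text{ splits into }\ \BEC_{c-t},\ \BEC_{c+t}
\end{equation}
for every $t\in[0,c(1-c)]$.

Until the end of the proof of Proposition~\ref{prop:kernel}, fix $\eps\in(0,1/10]$, let $\ell$ be large in terms of $\eps$, and put
\[
\eta=\ell^{-8},\qquad\tau=(\log\ell)^{-3}.
\]
For $N\le\ell$, define the \emph{cost}
\[
\Gamma_N(W)=\min_{\cS\subseteq\cT\subseteq[N]}\big\{|\cT\setminus\cS|+\ell^6E(\cS,W)+\ell^6D(\cT,W)\big\}.
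\]
Clearly $\Gamma_N\le N$. If $W$ splits into $W_1,\dots,W_K$, then Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:sub}
\Gamma_{KN}(W)\le\sum_i\Gamma_N(W_i).
\end{equation}
It also gives $\Gamma_N(W)\le\Gamma_N(W')+1$ whenever a BMS channel $W'$ is $2\eta$-dominated by $W$.

\subsection{Erasure Channels}

We first turn (F1) into a strong tail bound. As in \cite{HKMU}, low-weight codewords are treated separately.

\begin{lemma}\label{lem:rm}
Fix $\kappa\in(0,1/4]$. Let $N$ be large, and let $\cS$ be an RM code of length $N$ whose rate satisfies $\min(R,1-R)\ge(\log N)^{-4}$. If $c\ge R+N^{-1/2+\kappa}$, then $E(\cS,\BEC_c)\le2^{-N^{\kappa/3}}$. If $c\le R-N^{-1/2+\kappa}$, the same bound holds for $D(\cS,\BEC_c)$.
\end{lemma}

\begin{proof}
On a BEC, $E$ is the expected dimension of the subcode supported on the erased positions. Likewise, $D$ is the expected dimension of the dual subcode supported on the received positions. The dual is an RM code of rate $1-R$, so it suffices to bound $E$.

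Start with $\BEC_R$. By (F1) and McDiarmid's inequality, the erased subcode has dimension at most $2N^{1/2+\kappa/4}$, except with probability $\exp(-2N^{\kappa/2})$.

Next we count the nonzero codewords of weight at most $N^{1-\kappa/4}$, by the derivative method of \cite{KLP}. Let $N=2^m$ and let $r$ be the order of the code. The rate condition gives $r=m/2+o(m)$. Each such codeword $f$ has weight in $(N2^{-j-3},N2^{-j-2}]$ for some $j$ with $\kappa m/4-3\le j\le r$.

For a random $j$-dimensional subspace $B$ of $\mathbb F_2^m$, put $f_B(x)=\sum_{y\in x+B}f(y)$. For each $x$, we have $f_B(x)=f(x)$ with probability at least $3/4$. By Hoeffding's inequality and a union bound over $x$, $f$ is the pointwise majority of some $6m$ functions $f_B$. Each $B$ is described by $m^2$ bits, and $f_B$ is a polynomial of degree at most $r-j$ on $\mathbb F_2^m/B$. The logarithm of the number of such $f$ is therefore at most
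\[
6m\Big(m^2+\sum_{i\le r-j}\tbinom{m-j}i\Big)\le N2^{-j}N^{-\Omega(1)}.
\]
Here we used $(m-j)/2-(r-j)=\Omega(m)$ and $N2^{-j}\ge N^{1/2-o(1)}$. Each such word is wholly erased with probability at most $\exp(-RN2^{-j-3})$. Summing over $j$, none is erased except with probability $\exp(-N^{1/3})$.

Finally, reveal each erased bit independently with probability $N^{-1/2+\kappa}$. Outside the two exceptional events, some nonzero codeword remains erased with probability at most
\[
2^{2N^{1/2+\kappa/4}}\exp(-N^{1/2+3\kappa/4}).
\]
The resulting channel is a BEC of capacity at most $c$. Its equivocation is at most $N$ times the sum of the three probabilities.
\end{proof}

RM rates are widely spaced, so we combine several RM codes to match a given capacity.

\begin{lemma}\label{lem:bec}
If $c\in[\tau,1-\tau]$, then $\Gamma_N(\BEC_c)\le\ell^\eps\sqrt N$.
\end{lemma}

\begin{proof}
We may assume $N>\ell^{2\eps}$. Put $N_j=N2^{-j}$, and let $J$ be the first index with $N_J\le\ell^\eps\sqrt N/2$. Put $\zeta=c(1-c)/10$.

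For $j\le J$, the RM rates of length $N_j=2^m$ have spacing $o(\zeta)$ throughout $[c-4\zeta,c+4\zeta]$. Indeed, the relevant orders are $m/2+o(m)$. Consecutive binomial coefficients there have ratio $1+o(1)$, so each is negligible compared with either tail.

Set $c_0=c$. Given $c_{j-1}$, choose an RM rate $R_j$ of length $N_j$ at distance between $\zeta$ and $2\zeta$ from $c_{j-1}$, on the side away from $c$ (either side if $c_{j-1}=c$). Put $c_j=2c_{j-1}-R_j$. Then $|c_j-c|\le2\zeta$, so $c_j(1-c_j)\ge8\zeta$. By \eqref{eq:bec}, $\BEC_{c_{j-1}}$ splits into erasure channels of capacities $R_j$ and $c_j$. Assign the RM code to the former, in both $\cS$ and $\cT$, and continue with the latter. At the last node, of length $N_J$, let $\cS$ be empty and $\cT$ be full.

To bound $E(\cS,\BEC_c)$, repeat these splits with $R_j$ replaced by $R_j+N_j^{-1/2+\eps/2}$. This moves $c_j$ by at most
\[
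N_j^{-1}\sum_{i\le j}N_i^{1/2+\eps/2}=O(\ell^{-\eps/2})=o(\zeta).
\]
Every split therefore remains valid, with its two children in the same order. Lemmas~\ref{lem:split} and~\ref{lem:rm} give $E(\cS,\BEC_c)\le\ell^{-7}$. Lowering each $R_j$ instead gives $D(\cT,\BEC_c)\le\ell^{-7}$. The cost is at most $N_J+1$.
\end{proof}

\subsection{Channels Close to Erasure Channels}

Call a bias $\theta$ \emph{sure} if $\psi(\theta)\ge1-\eta$. This holds when the crossover probability is at most $\eta^2/4$. The \emph{softness} of a channel is the capacity carried by its other biases:
\[
s(W)=\E\big[\psi(\theta)\,\mathbf 1\{\theta\text{ is not sure}\}\big].
\]
For $\sigma\le\min(c,1-c)$, let $W_{c,\sigma}$ be the channel of capacity $c$ that is a BSC of bias $1/\sqrt2$ with probability $\sigma$ and is otherwise noiseless or erasing.

\begin{lemma}\label{lem:soft}
Let $C(W)=c$. If $6s(W)\le\sigma\le\min(c,1-c)$, then $W_{c,\sigma}$ is $\eta$-dominated by $W$. If $s(W)\le\eta$, then $\BEC_c$ is $2\eta$-dominated by $W$.
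\end{lemma}

\begin{proof}
For an input with probabilities $(1\pm\rho)/2$, the information conveyed is
\begin{equation}\label{eq:info}
I_W(\rho)=c-\E\,\psi(\rho\theta)=c\,(1-\psi(\rho))-\E\,\delta_\theta,
\end{equation}
where $\delta_\theta=\psi(\rho\theta)-\psi(\rho)\psi(\theta)$. Note that $\delta_0=\delta_1=0$. Put $g=\rho^2-\psi(\rho)\in[0,1]$. Since $\psi(\rho\theta)\le\rho^2\psi(\theta)$ and $\psi(\rho\theta)\le\psi(\rho)$,
\begin{equation}\label{eq:delta}
\delta_\theta\le\min\{\psi(\theta)g,\ 1-\psi(\theta)\}.
\end{equation}
Hence $\E\,\delta_\theta\le s(W)g+\eta$. In the other direction,
\[
\delta_\theta=\sum_{i<j}a_ia_j(\rho^{2i}-\rho^{2j})(\theta^{2i}-\theta^{2j})\ge a_1(\theta^2-\theta^4)g,
\]
on keeping only $i=1$. For $\theta^2=1/2$ this is at least $g/6$. Both claims follow from \eqref{eq:info}.
\end{proof}

The next lemma is the key step. It confines the softness to about the square root of the number of rows, while increasing it only by a polylogarithmic factor.

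\begin{lemma}\label{lem:hash}
Let $d$ be a power of two with $\log^2\ell\le d\le\ell$. Let $c\in[\tau,1-\tau]$ and $q:=8d\sigma\le\tau/16$. Then $W_{c,\sigma}$ splits into $2d^2$ channels with capacities within $2q$ of $c$. Of these, $d$ have softness at most $\frac16\sigma\log^2\ell$, and the others have softness at most $\eta$.
\end{lemma}

\begin{proof}
\emph{The block channel.} View the input of $G_2\otimes G_d\otimes G_d$ as two $d\times d$ matrices $M,M'$. Put $u=G_d^{\mathsf T}MG_d$ and $r=G_d^{\mathsf T}M'G_d$. The codeword is a $d\times d$ array of cells, and cell $(i,j)$ holds the two bits $u_{ij}+r_{ij}$ and $r_{ij}$.

Draw the following independently and uniformly: a binary $d\times d$ matrix $F$, a column $j_0$, one of the four quarters $Q$ of $[d]$, and an integer $J\in[d/4]$. They define a pattern of observations.
\begin{itemize}
\item In every cell, the bit $y_{ij}=r_{ij}+F_{ij}u_{ij}$ is received without noise.
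\item Outside column $j_0$, the other bit of the cell is erased.
\item In column $j_0$, the other bit passes through the BSC for the rows in $Q$. It is erased for the first $J$ rows outside $Q$, and is noiseless for the remaining rows.
\end{itemize}
Let $P$ be the set of noiseless positions and $S$ the set of BSC positions.

Let $\phi$ and $e$ be the probabilities that $W_{c,\sigma}$ is noiseless and erasing. Our assumptions give $e\phi\ge c(1-c)/4\ge2q$. The block channel uses the pattern above with probability $q$. It reveals exactly $\bX_{P^c}$ with probability $q$, reveals all of $\bX$ with probability $\phi-q$, and otherwise erases everything.

\emph{Domination.} For any input, the block channel conveys at most
\begin{equation}\label{eq:block}
\phi H(\bX)+q\,\E I(\bX_P;\bX_{P^c})+q\,\E I(\bX;\tilde\bY_S),
\end{equation}
where $\E$ averages over the pattern. Fix $F$. The $8d$ sets $S$ obtained from $F$ and its complement, as $j_0$ and $Q$ vary, partition the positions. For any partition $(S_a)$,
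\begin{align*}
\sum_aI(\bX;\tilde\bY_{S_a})-I(\bX;\tilde\bY)
&=\sum_aI\big(\tilde\bY_{S_a};(\tilde\bY_{S_b})_{b<a}\big)\\
&\le\sum_aI(\bX_{S_a};\bX_{S_a^c}).
\end{align*}
Since $q=8d\sigma$, the quantity \eqref{eq:block} is at most
\[
\phi H(\bX)+\sigma I(\bX;\tilde\bY)+q\,\E\big[I(\bX_P;\bX_{P^c})+I(\bX_S;\bX_{S^c})\big].
\]
Apply Lemma~\ref{lem:states} with $A=P$ and with $A=S$, and average. As $2q\le e\phi$, the last expression is at most the information conveyed by $W_{c,\sigma}$. For the uniform input, all these inequalities are equalities. The block channel is thus $0$-dominated.

\emph{The order.} We take the inputs in three groups: first the $M_{ab}$ with $b<d$, then $M'_{11},\dots,M'_{1d}$, and then all the rest. Every bit-channel has capacity in $[\phi-q,\phi+q]$, hence within $2q$ of $c$. In a state without BSC positions, each bit is either determined or uniform, by linear algebra. So only the pattern above contributes softness, and we condition on its use.

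Let $w$ be the row vector with $w_i=u_{ij_0}$. The array $y$ is uniform and independent of $u$ and of the pattern. Given $y$, the remaining output is an observation of $w$ with $d/4$ noisy coordinates, $J$ erased coordinates, and the others exact.

The first group vanishes exactly when $u$ is constant along each row. It is therefore linearly equivalent to the differences $u_{ij}+w_i$. These are independent of $w$ and of the output, so the first group has no softness. Once they are known, $r_{ij}$ equals $F_{ij}w_i$ plus a known bit. Moreover,
\[
M'_{1b}=\sum_j\Big(\sum_ir_{ij}\Big)(G_d)_{jb}.
\]
The second group is thus $wFG_d$ plus a known vector. The matrix $FG_d$ is uniform, and is independent of $w$ and its observation.

At most $d/2$ coordinates of $w$ are unknown. With probability at least $1-2^{-d/2}$, the corresponding rows of $F$ are linearly independent. The second group then determines $w$, and hence the whole input. So the third group has softness at most $2^{-d/2}\le\eta$.

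\emph{The second group.} Let $\nu$ be the posterior of $w$ before this group is read, and put $\Lambda=-\log\nu(w)$. Then $\Lambda$ is $J$ plus a function of the BSC noise. Put $\Delta=24\log\ell$, so that $2^{-\Delta}=\eta^3$. For each $t\in[d]$, the uniformity of $J$ gives
\begin{equation}\label{eq:window}
\Pr\{|\Lambda-t|<\Delta\}\le8\Delta/d.
\end{equation}
We examine the $t$-th bit of $wFG_d$, given the earlier ones.

Fix $w$ and $\nu$ with $\Lambda\le t-\Delta$. Any other vector agrees with $w$ on the first $t-1$ hash bits with probability $2^{1-t}$. The expected posterior mass of all other vectors is therefore at most $2^{1-t}/\nu(w)\le2\eta^3$. By Markov's inequality, it exceeds $\eta^2/4$ with probability at most $8\eta$. Consequently,
\begin{equation}\label{eq:sure}
\Pr\{\text{the bias is sure}\}\ge\Pr\{\Lambda\le t-\Delta\}-8\eta.
\end{equation}

Now fix $\nu$ and condition on $\Lambda\ge t+\Delta$, an event of probability $p$, say. Each value of $w$ then has probability at most $2^{-t}\eta^3/p$. Averaged over $F$, the first $t$ hash bits have collision probability at most $2^{-t}(1+\eta^3/p)$. As in the leftover hash lemma, their entropy given $F$ is at least $t-2\eta^3/p$. The last of them thus has conditional entropy at least $1-2\eta^3/p$. Conditioning cannot increase entropy, so averaging shows that the capacity of this bit is at most
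\begin{equation}\label{eq:cap}
\Pr\{\Lambda<t+\Delta\}+2\eta^3.
\end{equation}

Softness is at most the capacity, minus the probability of a sure bias, plus $\eta$. By \eqref{eq:window}--\eqref{eq:cap}, it is at most $9\Delta/d$. Removing the conditioning on the pattern multiplies this by $q$, which gives $72\Delta\sigma\le\frac16\sigma\log^2\ell$.
\end{proof}

\begin{lemma}\label{lem:near}
Fix $\gamma\in(0,\eps/4]$, and let $\ell$ also be large in terms of $\gamma$. If $s(W)\le\ell^{-2\gamma}$ and $C(W)\in[2\tau,1-2\tau]$, then $\Gamma_N(W)\le\ell^{2\eps}\sqrt N$.
\end{lemma}

\begin{proof}
Let $d$ be the power of two in $(\ell^\gamma/2,\ell^\gamma]$. Apply Lemma~\ref{lem:soft} and then Lemma~\ref{lem:hash}. Repeat on the $d$ exceptional channels as long as the length is at least $2d^2$.

Round $t\ge0$ has $d^t$ channels, of length $N_t=N/(2d^2)^t$ and softness at most $\ell^{-2\gamma}\log^{2t}\ell$. There are $O(1/\gamma)$ rounds. Hence $q\le\ell^{-\gamma+o(1)}$ throughout, all capacities stay in $[\tau,1-\tau]$, and both lemmas apply.

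By Lemmas~\ref{lem:soft} and~\ref{lem:bec}, a channel in round $t$ contributes at most $1+2d^2(1+\ell^\eps\sqrt{N_t})$, apart from its exceptional children. This also bounds the whole cost of a channel with $N_t<2d^2$. Since $d^t\sqrt{N_t}\le\sqrt N$, the total is $O(d^2\ell^\eps\sqrt N/\gamma)\le\ell^{2\eps}\sqrt N$.
\end{proof}

\subsection{General Channels}

Put $b=\eps/40$. We first treat the plus transform of a BSC.

\begin{lemma}\label{lem:plus}
Let $W$ be the plus transform of a BSC whose bias lies in a fixed compact subset of $(0,1)$. For large $\ell$, $\Gamma_N(W)\le\ell^{4\eps}\sqrt N$.
\end{lemma}

\begin{proof}
The channel $W$ has a bias $\theta_1\in(0,1)$ with probability $\pi_1<1$, and otherwise erases. Let $B$ be the BSC with the same capacity $c$, and let $\theta_0<\theta_1$ be its bias. The numbers $d_j=\theta_0^{2j}-\pi_1\theta_1^{2j}$ satisfy $\sum_ja_jd_j=0$, and $d_j/\theta_1^{2j}$ is strictly decreasing. Hence $d_1>0$, and all partial sums of $\sum_ja_jd_j$ are nonnegative. Summation by parts gives
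\[
I_W(\rho)-I_B(\rho)=\sum_ja_jd_j\rho^{2j}\ge a_1d_1\rho^2(1-\rho^2).
\]
By compactness, $d_1$ is bounded away from $0$, and $c$ from $0$ and $1$.

Let $W'$ be $\BEC_c$ with probability $\lambda=(\log\ell)^{-2}$, and $B$ otherwise. By \eqref{eq:info} and \eqref{eq:delta}, $I_{W'}-I_B\le\lambda g$. Cutting the series $g=\sum_ja_j(\rho^2-\rho^{2j})$ at $j=1/\eta$ shows that
\[
g\le O(\log\ell)\,\rho^2(1-\rho^2)+\eta.
\]
Thus $W'$ is $\eta$-dominated by $W$.

Split $W'$ repeatedly by \eqref{eq:top}. Every descendant is noiseless with probability $\lambda c$ and erases with probability at least $\lambda(1-c)$. Its capacity therefore lies in $[2\tau,1-2\tau]$.

Write $x=(1-\theta)/(1+\theta)$. The minus child keeps $\pi$ and at most doubles $x$. The plus child squares $x$ and multiplies $\pi$ by $(1+x^2)/(1+x)^2$. Choose $A=A(b)\ge1$ so large that
\[
2^b+x^b\Big(\frac{1+x^2}{(1+x)^2}\Big)^A\le\sqrt2\quad\text{for all }x\in[0,1].
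\]
Then the sum of $x^b\pi^A$ over the nodes at depth $j$ is at most $2^{j/2}$.

Put $\gamma=\eps/(4A)$. Stop splitting when the softness is at most $\ell^{-2\gamma}$ or the length is $1$. A node that is split has $\pi>\ell^{-2\gamma}$ and $x>\eta^2/4$, so $x^b\pi^A\ge\ell^{-\eps}$. Hence there are at most $2\ell^\eps2^{j/2}$ leaves at depth $j$. Each costs at most $\ell^{2\eps}\sqrt{N2^{-j}}$, by Lemma~\ref{lem:near} or because its length is $1$. Summing over $j\le\log\ell$ in \eqref{eq:sub} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
By (F3), it suffices to bound $\Gamma_\ell$ for a BSC. Put $v=\min(C,1-C)$, and let $v^-$ and $v^+$ be the values for its two Ar{\i}kan transforms. Both are at most $2v$, and one of them is $o(v)$ as $v\to0$. Indeed, $C(W^-)\le\theta^4=o(C)$ as $C\to0$. If instead the crossover probability $p$ tends to $0$, then $1-C(W^+)\le4p=o(h_2(p))$. So there is $v_0=v_0(b)>0$ such that
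\[
(v^-)^b+(v^+)^b\le\sqrt2\,v^b\quad\text{whenever }v\le v_0.
\]

Grow a tree of BSCs as follows. Always keep the minus child, which is a BSC. If $v\le v_0$, replace the plus child by the BSC of the same capacity, using (F3), and keep it too. If $v>v_0$, set the plus child aside.

The sum of $\min(v,v_0)^b$ over the nodes kept at depth $j$ is at most $2^{j/2}v_0^b$. Thus at most $2^{j/2}$ of them set a child aside. By Lemma~\ref{lem:plus}, all these children together cost at most $\ell^{1/2+4\eps}\log\ell$. A kept node of length $1$ costs at most $\min(1,\ell^6v)\le\ell^{6b}\min(v,v_0)^b$, so these nodes together cost at most $\ell^{1/2+6b}$.

We conclude that $\Gamma_\ell(W)\le\ell^{1/2+5\eps}\le\ell$ for every BMS channel $W$. Take minimizing sets and order the rows as $\cT^c$, then $\cT\setminus\cS$, then $\cS$. The capacities in the first group sum to $D(\cT,W)\le\ell^{-5}$. The values $1-C(W_i)$ in the last group sum to $E(\cS,W)\le\ell^{-5}$. The middle group has at most $\ell^{1/2+5\eps}$ rows, and $\eps$ was arbitrarily small.
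\end{proof}

\subsection{Separating the Two Channels}

A secrecy code needs one order that serves both $W$ and $W^*$. The next lemma will let us attend to one of them at a time.

\begin{lemma}\label{lem:sep}
Fix $\xi>0$. For all large $N$ and all BMS channels with $C(W^*)-C(W)\ge\xi$, some $\cM\subseteq[N]$ satisfies
\[
\max\{D(\cM,W),\ E(\cM,W^*)\}\le2^{-N^{1/20}}.
\]
\end{lemma}

\begin{proof}
By (F3), degradation and a finite grid of capacities, it suffices to treat two fixed BSCs, with biases $0<\theta_0<\theta^*<1$. Choose $\theta\in(\theta_0,\theta^*)$ and put $\pi_0=\theta_0/\theta<1$. Eve's BSC is degraded with respect to the channel that has bias $\theta$ with probability $\pi_0$ and otherwise erases. We give her this better channel.

Apply \eqref{eq:top} to $(\pi_0,\theta)$ and $(1,\theta^*)$ along the same tree. At every node, the current parameters satisfy $\theta<\theta^*$ and $\pi\le\pi_0\pi^*$. Stop when
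\begin{equation}\label{eq:stop}
\pi_0\theta^2<\psi(\theta^*).
\end{equation}

We claim that the tree is finite. In the coordinate $y=(1-\theta^2)/(2\theta)$, the minus and plus maps are
\[
y\mapsto2y\sqrt{1+y^2},\qquad y\mapsto\frac{y^2}{2\sqrt{1+y^2}}.
\]
As maps of $\ln y$, their derivatives are $1+y^2/(1+y^2)$ and $1+1/(1+y^2)$. At a node where \eqref{eq:stop} fails, $\psi(\theta^*)\le\pi_0$ and $a_1\theta^{*2}\le\theta^2$. Hence $y^*$ is bounded away from zero and $y/y^*$ is bounded above.

Along a path that never stops, each minus step multiplies $\ln(y/y^*)>0$ by at least a fixed factor above $1$, and no plus step decreases it. Such a path has finitely many minus steps. But each plus step at least halves $y^*$, a contradiction. K\"onig's lemma proves the claim.

At each leaf, $\pi\theta^2<\pi^*\psi(\theta^*)$. Assign to it an RM code whose rate tends to a number strictly between these two. For Eve, $D$ is bounded by (F4) and Lemma~\ref{lem:rm} with $\kappa=1/4$. For Bob, $E$ is bounded by (F3), (F2) and Fano's inequality. Both are at most $2^{-\Omega(N^{1/12})}$. Lemma~\ref{lem:split} sums these bounds over the finitely many leaves.
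\end{proof}

\section{Finite-Length Scaling of\\ Polar Secrecy Codes}\label{sec:scaling}

\subsection{Bounds on the Scaling Exponent}

We now iterate orders of bounded size, which makes decoding efficient. All bit-channels in this section are those of the true channels. Put $z(W)=\min\{Z(W),T(W)\}$.

\begin{proposition}\label{prop:joint}
For every $\eps>0$ there is $L$ with the following property. For every degraded BMS pair $(W,W^*)$ and every $n$, there is an order of width at most $L$ such that, for every $\delta\in(0,1)$, at most
\[
512L^2\,n^{1/2+3\eps}\,(1+\log(1/\delta))^2
\]
indices have $z(W_i)\ge\delta$ or $z(W_i^*)\ge\delta$.
\end{proposition}

\begin{proof}
Put $\omega=1/2+3\eps$. We first find $L=L(\eps)$ such that every degraded pair has an order on some $[K]$, $2\le K\le L$, with
\begin{equation}\label{eq:joint}
2+\sum_{i\in[K]}\big(z(W_i)^{1/4}+z(W_i^*)^{1/4}\big)\le2^{-5}K^\omega.
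\end{equation}
Fix a large $\ell$. By \eqref{eq:CZT}, a channel with $\min(C,1-C)\le2\ell^{-5}$ has $z^{1/4}\le2\ell^{-5/8}$.

Suppose that $C(W^*)-C(W)\le\ell^{-6}$. Use the order given by Proposition~\ref{prop:kernel} for $W^*$. The differences $C(W_i^*)-C(W_i)$ are nonnegative and sum to at most $\ell^{-5}$. The sum in \eqref{eq:joint} is then at most $3\ell^{1/2+\eps}$, so $K=\ell$ works.

Otherwise, apply Lemma~\ref{lem:sep} with $\xi=\ell^{-6}$, at a length $\ell_1\ge\ell$. Choose $\ell_1$ so large that the bound of that lemma is at most $\ell_2^{-6}$, where $\ell_2=\ell_1^{\lceil1/\eps\rceil}$. Order $\cM^c$ before $\cM$. For $i\notin\cM$ we have $C(W_i)\le\ell_2^{-6}$. In any order on $[\ell_2]$, all bit-channels of $W_i$ then have capacity at most $\ell_2^{-5}$, so we use the order given by Proposition~\ref{prop:kernel} for $W_i^*$. For $i\in\cM$ we have $1-C(W_i^*)\le\ell_2^{-6}$, and we likewise use the order for $W_i$. With $K=\ell_1\ell_2$, the sum is at most $3\ell_1\ell_2^{1/2+\eps}\le3K^{1/2+2\eps}$. This proves \eqref{eq:joint} with $L=\ell_1\ell_2$.

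Define the increasing function
\[
\varphi(z)=z^{1/4}+L^{-1}(1+\log(1/z))^{-2},\qquad\varphi(0)=0,
\]
and let $\Phi=\varphi(z(W))+\varphi(z(W^*))\le4$. We show by induction on $n$ that some order of width at most $L$ satisfies
\begin{equation}\label{eq:pot}
\sum_{i\in[n]}\Phi(W_i,W_i^*)\le128L\,n^\omega\,\Phi(W,W^*).
\end{equation}
This is clear for $n=1$.

If both values of $z$ are at most $2^{-20}$, take one Ar{\i}kan step. In this range, each of the two terms of $\varphi$ satisfies $\varphi(z^2)+\varphi(2z)\le\sqrt2\,\varphi(z)$. By \eqref{eq:pm}, the two children have total potential at most $\sqrt2\,\Phi$, and induction applies.

Otherwise $\Phi\ge2^{-5}$. If $n<L$, any order satisfies \eqref{eq:pot}. If $n\ge L$, use the order from \eqref{eq:joint}. Its $K$ children have total potential at most $K^\omega\Phi$, and induction applies again.

Each index counted in the proposition contributes at least $L^{-1}(1+\log(1/\delta))^{-2}$ to the left side of \eqref{eq:pot}. The bound follows.
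\end{proof}

In the order just constructed, let $\cG(W)=\{i:Z(W_i)<\delta\}$. We select the index sets by the rule of \cite{MV,MA}:
\begin{equation}\label{eq:AR}
\cR=\cG(W),\qquad\cA=\cG(W^*)\setminus\cR.
\end{equation}

\begin{theorem}\label{thm:main}
For every $\mu>2$ there are $\alpha,\beta>0$, depending only on $\mu$, such that the following holds. Let $W$ and $W^*$ be BMS channels, with $W$ degraded with respect to $W^*$. For every $n=2^m$, there is a plain polar secrecy code with these properties.
\begin{enumerate}[(i)]
\item Gap to secrecy capacity: $C_s-R_s\le\alpha n^{-1/\mu}$.
\item Security: $I(\bU;\bZ)\le\alpha n^{1-1/\mu}$ for every message distribution. Thus $I(\bU;\bZ)/k\le\alpha R_s^{-1}n^{-1/\mu}$ when $k>0$.
\item Reliability: SC decoding in a suitable order has error probability at most $2^{-n^\beta}$ for every message.
\item Complexity: encoding and decoding take $O(n\log n)$ arithmetic operations, with a constant depending only on $\mu$.
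\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\eps,\beta>0$ with $3\eps+2\beta=1/2-1/\mu$. Apply Proposition~\ref{prop:joint} and \eqref{eq:AR} with $\delta=2^{-n^\beta}/n$. The number of exceptional indices is $u=O(n^{1-1/\mu})$.

For either channel, \eqref{eq:CZT} shows that the indices in $\cG$ have capacity above $1-\delta$. The remaining nonexceptional indices have capacity below $\delta$. Therefore
\[
\sum_{i\notin\cG}C_i\le u+1,\qquad-1\le nC-|\cG|\le u+1,
\]
where $C$ and $C_i$ are the capacities of that channel and its bit-channels. Degradation gives $\cG(W)\subseteq\cG(W^*)$, so $nC_s-k\le u+2$. This proves (i), and (ii) follows from \eqref{eq:leak}.

Bob decodes all of $\cA\cup\cR=\cG(W^*)$ with error probability at most $n\delta$, which proves (iii). The width of the order depends only on $\mu$, which proves (iv).
\end{proof}

The value $2$ cannot be lowered. For completeness, we prove this by a standard change of measure, of the kind used for the converse bounds in \cite{YSP}. Write $t_+=\max(t,0)$.

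\begin{proposition}\label{prop:conv}
Fix a degraded BMS pair with $0<C_s<1$. Every sequence of wiretap codes with uniform messages and error probability at most $1/10$ satisfies
\[
(C_s-R_s)_++I(\bU;\bZ)/n=\Omega(n^{-1/2}).
\]
\end{proposition}

\begin{proof}
We may generate Eve's output from Bob's through a symmetric degrading channel. Let $P$ be the resulting single-letter law under a uniform input, and put
\[
S=\sum_{j=1}^n\log\frac{P(Y_j|X_j,Z_j)}{P(Y_j|Z_j)}=\sum_{j=1}^n\log\frac{P(X_j|Y_j)}{P(X_j|Z_j)}.
\]
By symmetry, the summands are i.i.d.\ with mean $C_s$, whatever the codeword. Their variance $V$ is positive. Otherwise $P(x|y)=2^{C_s}P(x|z)$ on the support. Summing over $x$ would force $W^*$ to be noiseless, and then $P(x|z)=1/2$ and $C_s=1$.

Let $\Lambda=-\log P_{\bU|\bZ}(\bU|\bZ)$ under the code, and let $\chi$ indicate correct decoding. Direct summation gives $\E\,2^{\Lambda-k}\le1$ and $\E[\chi2^{\Lambda-S}]\le1$. We also have $I(\bU;\bZ)=\E(k-\Lambda)$ and
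\[
(nC_s-S)_+\le(nC_s-k)_++(k-\Lambda)_++(\Lambda-S)_+.
\]
Since $t_+\le2^t$, it follows that
\[
\E[\chi(nC_s-S)_+]\le(nC_s-k)_++I(\bU;\bZ)+2.
\]
By the central limit theorem and the Cauchy--Schwarz inequality, the left side is at least $\sqrt{nV}\,(1/\sqrt{2\pi}-1/\sqrt{10}-o(1))$.
\end{proof}

\noindent\textbf{Remark 1.} If $W$ is useless, Theorem~\ref{thm:main} concerns ordinary channel coding. Codes spanned by rows of $G_n$ attain every scaling exponent above $2$ on every BMS channel, with $O(n\log n)$ decoding. The lower bound $3.579$ of \cite{HAU} is thus a property of Ar{\i}kan's order and not of his matrix.

\noindent\textbf{Remark 2.} The width $L$ produced by our proof is enormous, so the theorem says nothing about practical block lengths. Part (iv) assumes that the order and the index sets are given. We do not bound the cost of finding them.

\subsection{Operating under Strong Secrecy}

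Applying Lemma~\ref{lem:sep} once at a slowly growing length makes the total leakage vanish.

\begin{theorem}\label{thm:strong}
Fix $\mu>2$ and a degraded BMS pair with $C_s>0$. There are plain polar secrecy codes with $C_s-R_s=O(n^{-1/\mu})$ whose error probability and leakage $I(\bU;\bZ)$ are both $n^{-\Omega(\log n)}$, for every message distribution. Encoding takes $O(n\log n)$ operations, and SC decoding in a suitable order takes $2^{(\log n)^{O(1)}}$ operations.
\end{theorem}

\begin{proof}
Let $K$ be the least power of two with $K\ge\log^{40}n$. Put $N=n/K$ and $\delta=n^{-\log n}$. Take $\cM\subseteq[K]$ from Lemma~\ref{lem:sep}, and order $\cM^c$ before $\cM$.

For $i\notin\cM$ we have $C(W_i)\le\delta$. Order $\{i\}\times[N]$ by Proposition~\ref{prop:joint} for the pair $(W_i^*,W_i^*)$. Put message bits where Bob has $Z<\delta$, and freeze the rest.

For $i\in\cM$ we have $1-C(W_i^*)\le\delta$. Use the order for the pair $(W_i,W_i)$. Put message bits where Eve has $T<\delta$, and random bits on the rest.

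In either case, $\{i\}\times[N]$ carries at least
\[
N\big(C(W_i^*)-C(W_i)\big)-O(N^{1/2+3\eps}\log^4n)
\]
message bits. Summing over $i$, with $3\eps<1/2-1/\mu$, gives the gap.

Every index outside $\cR$ has capacity at most $n\delta$ for Eve, so the leakage is at most $n^2\delta$ by \eqref{eq:leak}. Every index in $\cA\cup\cR$ has $Z\le\sqrt{n\delta}$ for Bob by \eqref{eq:CZT}, which bounds the error probability. For large $n$ the order has width at most $K$, which gives the complexity.
\end{proof}

\noindent\textbf{Remark 3.} We do not know whether the guarantees of Theorem~\ref{thm:strong} can be achieved by plain codes with $O(n\log n)$ decoding.

\end{document}
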